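# On a Damped Contraction Method: Local Convergence to Invariant Graph Tori without Arithmetic Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a smooth invariant Lagrangian graph over $\mathbb T^d$ on which the motion is smoothly conjugate to a linear flow and the Lagrangian has a positive definite Hessian in the velocities. We prove that a sufficiently damped contraction method converges to this torus from every initial guess that is uniformly close to its parametrization in phase space. The frequencies may be Diophantine, Liouville or resonant, and the radius of convergence does not depend on the small divisors. The $n$-th approximate torus lies within $O(n^{-1/2})$ of the true one, and this exponent is sharp. For smooth initial guesses the method also converges on oversampled Fourier meshes, if the number of steps is suitably tied to the mesh size. The existence of the torus is assumed throughout.

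## 1. Introduction

Let $L(q,v)$ be a smooth Lagrangian on $\mathbb T^d\times\mathbb R^d$, where $\mathbb T^d=\mathbb R^d/2\pi\mathbb Z^d$. Let $\omega\in\mathbb R^d$ and $D=\omega\cdot\partial_\theta$. For $u:\mathbb T^d\to\mathbb R^d$, the curves $\theta+t\omega+u(\theta+t\omega)$ are motions of the system exactly when

$$F(u)=L_q(x[u])-D\,L_v(x[u])=0,\qquad x[u]=(\theta+u,\ \omega+Du).\tag{1.1}$$

Our subject is the iteration

$$u_{n+1}=u_n-AF(u_n),\qquad A=(\kappa-D^2)^{-1}M^{-1},\tag{1.2}$$

where the number $\kappa>0$ and the symmetric positive definite matrix $M$ are fixed. For $L=\frac12v\cdot Mv-V(q)$ it reads

$$(\kappa-D^2)\,u_{n+1}=\kappa u_n+M^{-1}\nabla V(\theta+u_n).\tag{1.3}$$

With $\kappa=0$ this is the contraction method, which divides by $(\omega\cdot k)^2$ in every step and is discarded in the theory of small divisors. Hald [8, Section 6] nevertheless tried it, alongside his variant of Moser's method, and saw it converge on his meshes for weak coupling. He noted that a rational relation between the frequencies ruins the formalism, although it can hardly matter to the physical system. He also noted that he had no proof connecting the discrete computations with the continuous problem.

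We show that, once the method is damped, its local convergence has nothing to do with the arithmetic of $\omega$. Suppose that (1.1) has a smooth solution which parametrizes a Lagrangian graph, and that $L_{vv}>0$ on this graph. Then (1.2), with $M$ and $\kappa$ large enough, converges from a ball in the maximum norm of $(u,Du)$ whose radius involves no small divisor. The system need not be nearly integrable.

The convergence theorems known to us for (1.1) in several degrees of freedom come from KAM theory. They use Newton's method [6, 11, 13, 17], slowly converging changes of variables [16], or a paradifferential fixed point equation [1]. They require a Diophantine or Brjuno type condition and an initial error that is small in an analytic or high order norm, with a bound that deteriorates with the divisors. In return they prove existence, and Newton's method is much faster than (1.2). No comparable existence theorem can hold for all $\omega$, since arbitrarily small analytic perturbations can destroy tori with sufficiently Liouville frequencies [2]. Our result says that even such tori attract the iteration.

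Scheme (1.2) is a Sobolev gradient method for Percival's functional [15], and the idea of descent is not new. Gradient methods have been used for scalar unknowns, where a comparison principle is available [3, 18]. Systems have no such principle. Another flow in fictitious time is studied numerically in [10]. The closest analytical result that we know is de Rijk's theorem [5] on the stability of periodic wave trains under bounded perturbations. It gives the same rate $t^{-1/2}$, with one phase and periodic coefficients. Here there are $d$ phases and quasi-periodic coefficients.

The proof rests on the following observation. After about $4^j$ steps the error in the phases is nearly constant along orbit segments of length $2^j$. A Fourier mode $k$ then disturbs the basic estimate only in proportion to the smaller of $2^j|\omega\cdot k|$ and its reciprocal. The sum of these numbers over $j$ is at most $4$, whatever the divisor is.

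Section 2 states the convergence theorem. Section 3 rewrites the method in phase space, and Section 4 contains the proof. Error bounds follow in Section 5 and the discrete method in Section 6. Section 7 treats two examples, one of which is Hald's.

## 2. The Convergence Theorem

We measure vectors in $\mathbb R^d$ by $|a|^2=a\cdot Ma$ and matrices by the corresponding operator norm. Let $\mathcal X$ be the space of continuous functions $u$ on $\mathbb T^d$ with a continuous directional derivative $Du$, with norm $\|u\|_{\mathcal X}=\|u\|_\infty+\|Du\|_\infty$.

For continuous $g$, the operator $P_R=(1-R^2D^2)^{-1}$ is given by

$$P_Rg(\theta)=\frac1{2R}\int_{-\infty}^{\infty}e^{-|t|/R}g(\theta+t\omega)\,dt.$$

Therefore

$$g=P_Rg-R^2D^2P_Rg,\qquad |RDP_Rg|\le P_R|g|,\tag{2.1}$$

and for $g\in\mathcal X$

$$|g|\le P_R|g|+RP_R|Dg|.\tag{2.2}$$

In particular $A$, $DA$ and $D^2A$ are bounded in the maximum norm, and (1.2) is well defined on $\mathcal X$.

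We make two assumptions.

**(A)** Equation (1.1) has a smooth solution $u_*$ such that $K(\theta)=\theta+u_*(\theta)$ is a diffeomorphism. The image $\mathcal T$ of $x[u_*]$ is then the graph of the vector field $X$ defined by $X\circ K=K'\omega$. This graph is Lagrangian, that is, $\eta(q)=L_v(q,X(q))$ has a symmetric Jacobian.

**(B)** On $\mathcal T$ we have $0<L_{vv}\le M$. Moreover $\kappa>0$ and $\kappa\ge2\max|X'|^2$.

The Lagrangian property is automatic when the frequencies are rationally independent [9]. If $L_{vv}>0$ on $\mathcal T$, then (B) is met by taking first $M$ and then $\kappa$ large.

The letters $C$, $c$, $\delta_*$ denote positive constants that depend only on $d$, $M$, $\kappa$ and on upper bounds for the following quantities: $|\omega|$, $(K')^{-1}$, $L_{vv}^{-1}$ on $\mathcal T$, the first $d+5$ derivatives of $u_*$, and the first $d+5$ derivatives of $L$ within distance one of $\mathcal T$. Thus $\omega$ enters them only through a bound for its length.

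**Theorem 1.** *Let $\omega\in\mathbb R^d$ be arbitrary and assume* (A) *and* (B). *There are constants $\delta_*$ and $C$ such that, if $\delta_0=\|u_0-u_*\|_{\mathcal X}\le\delta_*$, then the iterates (1.2) satisfy $\|u_n-u_*\|_{\mathcal X}\le C\delta_0$ and converge in $\mathcal X$ to a solution $u_\infty$ of (1.1). The limit has the form*

$$\theta+u_\infty(\theta)=K(\theta+w_\infty(\theta)),\qquad Dw_\infty=0.$$

**Remark.** The limit parametrizes the same torus $\mathcal T$. For rationally independent frequencies $w_\infty$ is a constant phase shift, which cannot be avoided because all shifts of $K$ are solutions. No inverse of $F'(u_*)$ is assumed, even with loss of derivatives. Already for $L=\frac12|v|^2$ and suitable Liouville $\omega$, the equation $F'(u_*)\psi=g$ has no distribution solution for some analytic $g$ of mean zero.

## 3. A Formulation in Phase Space

For $z=(a,b)$ and $z'=(a',b')$ in $\mathbb R^{2d}$ let $(z|z')=\kappa\,a\cdot Ma'+b\cdot Mb'$. Lengths, gradients $\nabla$ and Hessians $\nabla^2$ in phase space refer to this product.

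We first replace $L$ by the classical excess function of Weierstrass,

$$E(q,v)=L(q,v)-L(q,X(q))-\eta(q)\cdot(v-X(q)).$$

We have $L-E=\eta\cdot v-[\eta\cdot X-L(q,X)]$. Since $\eta'$ is symmetric, the derivative of the bracket is $\eta'X-L_q(q,X)$, which vanishes by the equations of motion on $\mathcal T$. By the same symmetry, $\eta\cdot v$ contributes nothing to (1.1). Hence $L$ and $E$ define the same $F$.

On $\mathcal T$ both $E$ and $\nabla E$ vanish, and the Hessian form is $L_{vv}[b-X'a,\,b-X'a]$. By (B) it is at most $\frac32|b|^2+3|X'a|^2$, so

$$0\le\nabla^2E\le\tfrac32\quad\text{on }\mathcal T.\tag{3.1}$$

We call $J\psi=(\psi,D\psi)$, with $\psi\in\mathcal X$, a *jet*. For continuous $f=(f_1,f_2)$ put

$$\Pi f=J(\kappa-D^2)^{-1}(\kappa f_1-Df_2).$$

This is a projection onto the jets, and it is bounded in the maximum norm. With $x_n=x[u_n]$, the method becomes

$$\Delta_n:=x_{n+1}-x_n=-\Pi\nabla L(x_n)=-\Pi\nabla E(x_n).\tag{3.2}$$

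In this form it resembles the Moulinec–Suquet scheme for composite materials [14]. If $\sigma$ is the second component of $f-\Pi f$, the definition of $\Pi$ gives $\sigma\in\mathcal X$ and

$$f-\Pi f=(\kappa^{-1}D\sigma,\ \sigma),\qquad (f-\Pi f\,|\,J\psi)=D(\sigma\cdot M\psi).\tag{3.3}$$

We shall use localized energies, as is customary for gradient systems on unbounded domains, see [7]. We say that a probability measure $\mu$ on $\mathbb T^d$ *has scale $R$* if

$$\Big|\int Dg\,d\mu\Big|\le R^{-1}\int|g|\,d\mu\quad\text{for all scalar }g\in\mathcal X.\tag{3.4}$$

The norm and product of $L^2(\mu)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. We always take $R\ge1$ and $\kappa R^2\ge2$.

A measure invariant under the flow $\theta+t\omega$ has every scale. By (2.1), the measure $g\mapsto P_Rg(\theta)$ has scale $R$, and we denote its norm by $\|\cdot\|_{\theta,R}$. From (2.2) and $P_1|g|^2\le RP_R|g|^2$ we get

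$$|g(\theta)|\le\|g\|_{\theta,R}+R\|Dg\|_{\theta,R},\qquad |g(\theta)|\le R^{1/2}\big(\|g\|_{\theta,R}+\|Dg\|_{\theta,R}\big).\tag{3.5}$$

For any measure of scale $R$ the projection is nearly orthogonal:

$$|\langle f-\Pi f,J\psi\rangle|\le R^{-1}\!\int|f-\Pi f|\,|\psi|\,d\mu,\qquad \|\Pi f\|^2\le(1+CR^{-2})\|f\|^2.\tag{3.6}$$

The first inequality comes from (3.3). Using it with $J\psi=\Pi f$ and expanding $\|f\|^2$, we find $\|f\|^2\ge(1-\kappa^{-1}R^{-2})\|\Pi f\|^2$, which gives the second.

Finally we introduce the phase error $w_n\in\mathcal X$ by

$$\theta+u_n=K(\phi_n),\qquad\phi_n=\theta+w_n.$$

Let $\Xi(\phi,p)=(K(\phi),K'(\phi)(\omega+p))$, $Z(\phi)=\Xi(\phi,0)$ and $W=E\circ\Xi$. Then $x_n=\Xi(\phi_n,Dw_n)$. We have $W(\phi,0)=0$, $W_p(\phi,0)=0$ and $W_{pp}(\phi,0)\ge c$. For small $p$ the map $\Xi$ is bi-Lipschitz, and

$$c|p|^2\le W\le C|p|^2,\quad W_p\cdot p\ge c|p|^2,\quad |W_\phi|+|W_{\phi\phi}|\le C|p|^2,\quad |W_p|+|W_{\phi p}|+|\nabla E|\le C|p|.\tag{3.7}$$

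For $\zeta\in\mathcal X$ put

$$T_n\zeta=J\big(K'(\phi_n)\zeta\big)=\Xi'(\phi_n,Dw_n)(\zeta,D\zeta).$$

When $Dw_n$ is small, (3.2), (3.6) and the chain rule give

$$\langle\Delta_n,T_n\zeta\rangle=-\int(W_\phi\cdot\zeta+W_p\cdot D\zeta)\,d\mu+O\big(R^{-1}\|Dw_n\|\,\|\zeta\|\big),\tag{3.8}$$

where the derivatives of $W$ are evaluated at $(\phi_n,Dw_n)$.

## 4. Proof of Convergence

Let $R_n=R_0\sqrt{n+1}$. In Lemmas 1–3 we fix $m$ and assume that

$$\|w_n\|_{\mathcal X}\le\delta\ \text{ for }0\le n\le m,\qquad \mu\text{ has scale }R\ge R_m.\tag{4.1}$$

The small number $\delta$ and the large number $R_0$ will be fixed in Lemma 3. Until then no constant depends on them. We put $e_n=\int E(x_n)\,d\mu$, which is comparable to $\|Dw_n\|^2$, and $S=e_0+\dots+e_m$.

**Lemma 1.** *For $i\le n\le m$ we have $e_n+\sum_{i\le l<n}\|\Delta_l\|^2\le Ce_i$.*

*Proof.* For $n<m$ the segment from $x_n$ to $x_{n+1}$ lies within $C\delta$ of $Z(\theta)$. By (3.1) we have $\nabla^2E\le\frac85$ on it. Taylor's formula, (3.2) and (3.6) give

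$$e_{n+1}-e_n\le-\|\Delta_n\|^2+CR^{-1}\sqrt{e_n}\,\|\Delta_n\|+\tfrac45\|\Delta_n\|^2\le-\tfrac1{10}\|\Delta_n\|^2+CR^{-2}e_n.$$

The lemma follows because $m\le R^2$. ∎

We group the steps in blocks. Let $n_j=\min(4^j-1,m)$. For those $j\ge0$ with $n_j<m$ define

$$\epsilon_j=2^j\sqrt{e_{n_j}},\qquad y_j=w_{n_{j+1}}-w_{n_j},\qquad Y_j=x_{n_{j+1}}-x_{n_j}.$$

All sums over $j$ are restricted to these indices, for which $2^j\le R$. By Lemma 1, $e_{n_j}\le Ce_n$ for $n_{j-1}<n\le n_j$, and hence

$$\sum_j\epsilon_j^2\le CS.\tag{4.2}$$

Lemma 1 and the Cauchy–Schwarz inequality also give, for $n_j\le n\le n_{j+1}$,

$$2^j\|Dw_n\|+\|w_n-w_{n_j}\|+\sum_{n_j\le l<n_{j+1}}\|\Delta_l\|\le C\epsilon_j.\tag{4.3}$$

From $x_n=\Xi(\phi_n,Dw_n)$ we have the pointwise relation

$$Y_j=Z'(\phi_{n_j})\,y_j+O\big(|y_j|^2+|Dw_{n_j}|+|Dw_{n_{j+1}}|\big).\tag{4.4}$$

Let $\chi(t)=\min(|t|,1/|t|)$ and $\chi(0)=0$. Summing two geometric series, we see that

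$$\sum_j\chi(2^jt)\le4\quad\text{for every real }t.\tag{4.5}$$

The divisors enter our estimates only through this inequality.

**Lemma 2.** *There are numbers $\beta_j\ge2^{-j}$ with $\sum_j\beta_j\le C$ such that, for all $k\in\mathbb Z^d$ and all $\zeta\in\mathcal X$ with values in $\mathbb C^d$,*

$$\Big|\int e^{ik\cdot\theta}\,y_j\cdot\zeta\,d\mu\Big|\le C\epsilon_j\Big\{2^j\|D\zeta\|+\big(\beta_j+\chi(2^j\omega\cdot k)\big)\|\zeta\|+\epsilon_j\|\zeta\|_\infty\Big\}.$$

*Proof.* We drop the index $j$ and write $r=2^j$, $w=w_{n_j}$, $\phi=\phi_{n_j}$. Define the symmetric matrix function $B\ge c$ on $\mathbb T^d$ by $a\cdot Bb=(Z'a\,|\,Z'b)$. Put

$$Q=rDP_rB,\qquad\beta=r^{-1}+r/R+\|Q\|_\infty.$$

The Fourier coefficients of $B$ are absolutely summable, and $\|Q\|_\infty\le\sum_k|\hat B_k|\,\chi(r\,\omega\cdot k)$. Thus $\sum_j\beta_j\le C$ by (4.5). We abbreviate

$$\Lambda(\zeta)=\epsilon\,\{r\|D\zeta\|+\beta\|\zeta\|+\epsilon\|\zeta\|_\infty\}.$$

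Consider first $k=0$, where we may take $\zeta$ real. We sum (3.8) over the at most $3r^2$ steps of the block. By (3.7) and (4.3), the sum of the right hand sides is $O(\Lambda(\zeta))$. On the left we may replace $T_n\zeta$ by $Z'(\phi)\zeta$ with an error of the same size, because

$$\|T_n\zeta-Z'(\phi)\zeta\|\le C(\epsilon\|\zeta\|_\infty+\|D\zeta\|).$$

Hence $|\langle Y,Z'(\phi)\zeta\rangle|\le C\Lambda(\zeta)$, and (4.4) yields

$$\Big|\int y\cdot B(\phi)\zeta\,d\mu\Big|\le C\Lambda(\zeta).\tag{4.6}$$

To remove $B$ we divide by its slowly varying part $P_rB\ge c$. Let $\xi=[(P_rB)(\phi)]^{-1}\zeta$. For smooth $g$ we have $D[g(\phi)]=(Dg)(\phi)+g'(\phi)Dw$. By (2.1), the first derivatives of $P_rB$ and $Q$ are bounded independently of $r$. Therefore

$$r|D\xi|\le C\big(r|D\zeta|+\|Q\|_\infty|\zeta|+r|Dw|\,|\zeta|\big),$$

and so $\Lambda(\xi)\le C\Lambda(\zeta)$. Since $P_rB=B+rDQ$,

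$$y\cdot\zeta=y\cdot B(\phi)\xi+rD\big(y\cdot Q(\phi)\xi\big)-rDy\cdot Q(\phi)\xi-ry\cdot Q(\phi)D\xi-ry\cdot\big(Q'(\phi)Dw\big)\xi.$$

The integral of each term is $O(\Lambda(\xi))$. This follows from (4.6) for the first term, from (3.4) and (4.3) for the second, and from (4.3) for the other three. The case $k=0$ is proved.

If $r|\omega\cdot k|\le1$, we apply this case to $e^{ik\cdot\theta}\zeta$. If $r|\omega\cdot k|>1$, we integrate the identity

$$i(\omega\cdot k)\,e^{ik\cdot\theta}y\cdot\zeta=D(e^{ik\cdot\theta}y\cdot\zeta)-e^{ik\cdot\theta}(Dy\cdot\zeta+y\cdot D\zeta).$$

By (3.4) and (4.3), the integral in the lemma is then at most $C\epsilon\,\chi(r\,\omega\cdot k)(\|\zeta\|+r\|D\zeta\|)$. ∎

The next lemma is the basic stability estimate.

**Lemma 3.** *The numbers $\delta$ and $R_0$ can be chosen so that (4.1) implies*

$$\|w_m\|^2+(m+1)\|Dw_m\|^2+\sum_{n\le m}\|Dw_n\|^2+\sum_{n<m}(n+1)\|\Delta_n\|^2\le C\|Jw_0\|^2.$$

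*Proof.* Let $h_n=x_n-Z(\theta)$, whose length is comparable to $|Jw_n|$, and let $U=\max_{n\le m}\|h_n\|^2$. Summing Lemma 1 over $i$, with $n=m$, we see that the second and fourth terms are at most $CS$. It therefore suffices to show that $S+U\le C\|h_0\|^2$.

We write $h_n=T_nw_n+\alpha_n$, where $\alpha_n=\alpha(\theta,w_n,Dw_n)$ and

$$\alpha(\theta,w,p)=\Xi(\theta+w,p)-\Xi(\theta,0)-\Xi'(\theta+w,p)(w,p).$$

The function $\alpha$ is periodic in $\theta$, and it vanishes with its first derivatives at $(w,p)=0$. We have

$$\tfrac12\|h_{n+1}\|^2-\tfrac12\|h_n\|^2=\langle\Delta_n,T_nw_n\rangle+\langle\Delta_n,\alpha_n\rangle+\tfrac12\|\Delta_n\|^2.\tag{4.7}$$

For small $\delta$, (3.7) and (3.8) bound the first term on the right by $-ce_n+CR^{-2}U$. By Lemma 1, the last terms add up to at most $Ce_0\le C\|h_0\|^2$.

We estimate the middle terms block by block. Let $w=w_{n_j}$. Within the block, $\|\alpha_n-\alpha(\theta,w,0)\|\le C\delta\epsilon_j$ by (4.3). Also $|\alpha(\theta,w,0)|\le C\delta|w|$. Using (4.3) and (4.4) we obtain

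$$\sum_{n_j\le n<n_{j+1}}\langle\Delta_n,\alpha_n\rangle=\int y_j\cdot g(\theta,w)\,d\mu+O\big(\delta\epsilon_j^2+\delta\,2^{-j}\epsilon_j\sqrt U\big),\tag{4.8}$$

where $g$ is defined by $a\cdot g(\theta,w)=(Z'(\theta+w)a\,|\,\alpha(\theta,w,0))$.

Regarding $w$ as an independent variable, we expand $g(\theta,w)=\sum_kg_k(w)e^{ik\cdot\theta}$. Both $g$ and $g_w$ vanish at $w=0$, and $g_{ww}$ has $d+1$ bounded derivatives in $\theta$. Thus for $|w|\le1$

$$|g_k(w)|\le\gamma_k|w|^2,\qquad|g_k'(w)|\le\gamma_k|w|,\qquad\gamma_k=C(1+|k|)^{-d-1}.$$

The function $\zeta=g_k(w_{n_j})$ satisfies

$$2^j\|D\zeta\|\le C\gamma_k\delta\epsilon_j,\qquad\|\zeta\|\le C\gamma_k\delta\sqrt U,\qquad\|\zeta\|_\infty\le\gamma_k\delta.$$

We apply Lemma 2 and sum over $k$. The absolute value of (4.8) is then at most

$$C\delta\big(\epsilon_j^2+\tilde\beta_j\epsilon_j\sqrt U\big),\qquad\tilde\beta_j=\beta_j+\sum_k\gamma_k\,\chi(2^j\omega\cdot k).$$

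By (4.5), $\sum_j\tilde\beta_j\le C$. In view of (4.2), all the blocks together contribute at most $C\delta(S+U)$.

We now sum (4.7) over $n<m$. Since $e_m\le Ce_0$ and $mR^{-2}\le R_0^{-2}$, we get

$$\|h_m\|^2+S\le C\|h_0\|^2+C(\delta+R_0^{-2})(S+U).$$

The same argument with a smaller $m$ shows that every $\|h_n\|^2$, $n\le m$, is bounded by this right hand side. For small $\delta$ and large $R_0$ we conclude that $S+U\le C\|h_0\|^2$. ∎

*Proof of Theorem 1.* From now on $\delta$ and $R_0$ are fixed. We prove in turn stability, convergence in the mean, and uniform convergence.

Suppose that $\|w_n\|_{\mathcal X}\le\delta$ for $n\le m$. This holds for $m=0$ if $\delta_*$ is small. Lemma 3 and (3.5) give, for all $\theta$ and $n\le m$,

$$|w_n(\theta)|+R_n\|Dw_n\|_{\theta,R_n}\le C\|Jw_0\|_{\theta,R_n}\le C\delta_0.\tag{4.9}$$

To bound $Dw_n$ pointwise, write $x_n=(q_n,v_n)$ and $\nu_n=v_n-X(q_n)=K'(\phi_n)Dw_n$. Let $\sigma_n$ be the second component of $(I-\Pi)\nabla E(x_n)$. By (3.2),

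$$v_{n+1}-v_n=-M^{-1}E_v(x_n)+\sigma_n.$$

Here $E_v(x_n)=\bar L\nu_n$, where $\bar L$ is an average of $L_{vv}$ near $\mathcal T$, so that $cM\le\bar L\le\frac32M$. Hence

$$|\nu_{n+1}|\le(1-c)|\nu_n|+|\sigma_n|+C|u_{n+1}-u_n|.\tag{4.10}$$

By (3.3), (3.6) and the second inequality in (3.5), the last two terms are at most $CR_n^{1/2}\|Dw_n\|_{\theta,R_n}$. Together with (4.9) this gives

$$\|Dw_n\|_\infty\le C\delta_0(n+1)^{-1/4}.\tag{4.11}$$

Thus $\|w_m\|_{\mathcal X}\le C\delta_0$, with $C$ independent of $m$. Since $\|\Delta_m\|_\infty\le C\|Dw_m\|_\infty$, we have $\|w_{m+1}\|_{\mathcal X}\le\delta$ if $\delta_*$ is small. By induction, (4.9) and (4.11) hold for all $n$, and $\|u_n-u_*\|_{\mathcal X}\le C\delta_0$.

Next fix $\theta_0$, and let $\mu$ be the Haar measure on the closure of the orbit $\theta_0+t\omega$. It is invariant and ergodic. The lemmas apply to it for every $m$. We may therefore take $n_j=4^j-1$ for all $j$, and $\sum_j\epsilon_j^2<\infty$.

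We compare each iterate with a later one, much as in Bruck's theorem on even convex functionals [4]. For $j<l$ let $\zeta=w_{n_j}+w_{n_{j+1}}-2w_{n_l}$. Then $\|\zeta\|_\infty\le4\delta$, and $2^j\|D\zeta\|\le C\epsilon_j$ by Lemma 1. Lemma 2 with $m=n_l$ and $k=0$ gives

$$\|w_{n_j}-w_{n_l}\|^2-\|w_{n_{j+1}}-w_{n_l}\|^2=-\int y_j\cdot M\zeta\,d\mu\le C(\epsilon_j^2+\beta_j\epsilon_j).$$

Summing over $i\le j<l$, we find

$$\|w_{n_i}-w_{n_l}\|^2\le C\sum_{j\ge i}\epsilon_j^2+C\sup_{j\ge i}\epsilon_j.$$

So $w_{n_j}$ converges in $L^2(\mu)$. The limit is invariant because $Dw_n\to0$. It is therefore a constant $\bar w$, with $|\bar w|\le C\delta_0$.

Given $\varepsilon>0$, choose $i$ so that the continuous function $f=|J(w_i-\bar w)|^2$ satisfies $\int f\,d\mu<\varepsilon^2$. As $R\to\infty$, $P_Rf$ converges uniformly to a continuous function whose value at $\theta_0$ is $\int f\,d\mu$. This is clear for each exponential $e^{ik\cdot\theta}$, and follows for $f$ by uniform approximation. Hence $P_Rf<\varepsilon^2$ on a fixed neighborhood of $\theta_0$ for all large $R$.

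We now restart the iteration at step $i$, with $K(\cdot+\bar w)$ in place of $K$. This changes neither $E$ nor the constants. It replaces $w_n$ by $w_n-\bar w$, whose norm in $\mathcal X$ is at most $C\delta_0\le\delta$. The first inequality in (4.9) shows that $|w_n-\bar w|\le C\varepsilon$ on the neighborhood for all large $n$.

Finitely many such neighborhoods cover $\mathbb T^d$, so $w_n$ is uniformly Cauchy. By (4.11) it converges in $\mathcal X$ to a function $w_\infty$ with $Dw_\infty=0$. Then $x[u_\infty]$ takes its values in $\mathcal T$, where $\nabla E=0$, and so $F(u_\infty)=0$. ∎

## 5. Error Bounds

The torus itself, as a subset of phase space, is approximated at a rate that is uniform in the frequencies.

**Theorem 2.** *Under the assumptions of Theorem 1, with $\delta_*$ small enough, the Hausdorff distance between $x_n(\mathbb T^d)$ and $\mathcal T$ is at most $C\delta_0(n+1)^{-1/2}$. Moreover $\|x_{n+1}-x_n\|_{L^2(\mathbb T^d)}\le C\delta_0(n+1)^{-1}$.*

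**Remark.** The exponent $\frac12$ is sharp. Let $M=I$, $\kappa=1$, $L=\frac12|v|^2$, $u_*=0$ and $u_0=b\sin k\cdot\theta$. Then $u_n=(1+t^2)^{-n}u_0$ with $t=|\omega\cdot k|$, and the Hausdorff distance is $|b|\,t(1+t^2)^{-n}$. If $d\ge2$ and the frequencies are rationally independent, $t$ can be taken arbitrarily close to $n^{-1/2}$. Letting $t\to0$ instead, we see that $u_n-u_\infty$ has no rate of decay that is uniform over the ball of initial guesses.

For the proof we need to know that the linearized step is nearly nonexpansive. Put $H_n=\nabla^2E(x_n)$ and $f_n=|Dw_n|^2+|\Delta_n|$.

**Lemma 4.** *Let $\delta_*$ and $\lambda_0$ be small enough. Suppose that $\mu$ has scale $R\ge r\ge R_0$, and that $P_rf_n\le\lambda r^{-2}$ everywhere, with $\lambda\le\lambda_0$. Let $H$ be either $H_n$ or the mean of $\nabla^2E$ over the segment from $x_n$ to $x_{n+1}$. Then every jet $z$ satisfies*

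$$\|\Pi(z-Hz)\|^2\le(1+C\lambda r^{-2}+CR^{-2})\|z\|^2.$$

*Proof.* Write $z=T_n\zeta$, so that $|z|$ is comparable to $|J\zeta|$. Let $p=Dw_n$ and $\Gamma=W_{pp}(\phi_n,0)[D\zeta,D\zeta]\ge c|D\zeta|^2$. Let $\rho$ stand for any quantity bounded by a constant times

$$(|p|+|\Delta_n|)\big(|D\zeta|^2+|\zeta||D\zeta|\big)+(f_n+R^{-2})|\zeta|^2.$$

Put $H^0=\nabla^2E(Z(\phi_n))$ and $z^0=\Xi'(\phi_n,0)(\zeta,D\zeta)$. By (3.1), $|H^0z^0|^2\le\frac32(H^0z^0|z^0)=\frac32\Gamma$. Since $|Hz-H^0z^0|\le C(|p|+|\Delta_n|)|J\zeta|$, we get $|Hz|^2\le\frac32\Gamma+\rho$.

Differentiating $W=E\circ\Xi$ twice in the direction $(\zeta,D\zeta)$ and using (3.7), we get

$$(Hz|z)=\Gamma-(\nabla E(x_n)\,|\,J\psi)+\rho,\qquad\psi=K''(\phi_n)[\zeta,\zeta].$$

Here $|J\psi|\le C(|\zeta|^2+|\zeta||D\zeta|)$. By (3.2) and (3.6),

$$|\langle\nabla E(x_n),J\psi\rangle|\le\int\big\{|\Delta_n||J\psi|+CR^{-1}(|p|+|\Delta_n|)|\zeta|^2\big\}\,d\mu,$$

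and this integrand is of type $\rho$. For small $\delta_*$, all terms of type $\rho$ together are at most $\frac14\Gamma+C(f_n+R^{-2})|\zeta|^2$. Therefore

$$\|z-Hz\|^2\le\|z\|^2-c\|D\zeta\|^2+C\int(f_n+R^{-2})|\zeta|^2\,d\mu.$$

By (2.1), $f_n=P_rf_n-DG$, where $G=r^2DP_rf_n$ satisfies $|G|\le\lambda/r$. Integrating by parts with the help of (3.4), we obtain

$$\int f_n|\zeta|^2\,d\mu\le\lambda\big(3r^{-2}\|\zeta\|^2+\|D\zeta\|^2\big).$$

For small $\lambda_0$ the term with $D\zeta$ is absorbed. The lemma now follows from (3.6). ∎

*Proof of Theorem 2.* We claim that, for a suitable constant $C_*$,

$$\|\Delta_n\|_{\theta,R_n}\le C_*\delta_0/(n+1)\quad\text{for all }\theta.\tag{5.1}$$

This is clear for $n=0$. Assume it for $n<m$. By (4.9) we then have, for these $n$,

$$P_{R_n}f_n\le\lambda R_n^{-2},\qquad\lambda=C\delta_0^2+C_*R_0^2\delta_0,\tag{5.2}$$

and $\lambda\le\lambda_0$ if $\delta_*$ is small in terms of $C_*$.

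By (3.2), $\Delta_{n+1}=\Pi(\Delta_n-H\Delta_n)$ with the averaged Hessian $H$. In the norm $\|\cdot\|_{\theta,R_m}$, Lemma 4 gives

$$\|\Delta_{n+1}\|^2\le\big(1+C/(n+1)\big)\|\Delta_n\|^2,$$

with $C$ independent of $C_*$. Thus $\|\Delta_m\|\le C\|\Delta_n\|$ for $(m-1)/2\le n<m$. The last sum in Lemma 3 now yields $(m+1)\|\Delta_m\|\le C\delta_0$, again with $C$ independent of $C_*$. This determines $C_*$ and closes the induction. Integrating the square of (5.1) over $\theta$, we obtain the second assertion of the theorem.

We return to (4.10). By (3.5) and (5.1), $|u_{n+1}-u_n|\le C\delta_0(n+1)^{-3/4}$. For a constant unit vector $\zeta$, (3.3) gives

$$D\big(\sigma_n\cdot MK'(\phi_n)\zeta\big)=(\nabla E(x_n)+\Delta_n\,|\,T_n\zeta)=W_\phi\cdot\zeta+(\Delta_n|T_n\zeta)=O(f_n).$$

From (2.2), (4.9) and (5.2) it follows that

$$|\sigma_n|\le C\big(P_{R_n}|\sigma_n|+R_nP_{R_n}f_n\big)\le C\delta_0/R_n.$$

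So (4.10) gives $\|Dw_n\|_\infty\le C\delta_0(n+1)^{-1/2}$. Finally $|x_n-Z(\phi_n)|\le C|Dw_n|$, and $\phi_n$ maps $\mathbb T^d$ onto itself because it is homotopic to the identity. This proves the bound for the Hausdorff distance. ∎

An arithmetic condition gives a rate for the parametrization as well. We do not claim that this rate is optimal.

**Corollary 1.** *Assume in addition that $u_0$ is smooth and that $|\omega\cdot k|\ge\gamma|k|^{-\tau}$ for $k\ne0$, where $\gamma,\tau>0$. Then $\|u_n-u_\infty\|_{L^2}=O(n^{-a})$ for every $0<a<1/(2\tau)$. The implied constant depends also on $a$, $\gamma$, $\tau$ and $u_0$.*

*Proof.* Let $\mu$ be normalized Lebesgue measure. Each partial derivative $z_n$ of $x_n$ is a jet and satisfies $z_{n+1}=\Pi(z_n-H_nz_n)$. If we restart at a late step with $u_\infty$ in place of $u_*$, the number $\lambda$ in (5.2) becomes as small as we please. Lemma 4 with $R\to\infty$ then gives $\|\partial_\theta w_n\|=O(n^\varepsilon)$ for every $\varepsilon>0$.

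Let $\bar w_n$ be the mean of $w_n$, and let $s_n=\|J(w_n-\bar w_n)\|$. Restarting at step $n$ with $K(\cdot+\bar w_n)$, we see from Lemma 3 that $\|Dw_{2n}\|\le Cs_nn^{-1/2}$ and that $\|w_m-w_\infty\|\le Cs_n$ for $m\ge n$. Choose $b$ with $a<b<1/(2\tau)$ and split the Fourier series of $w_{2n}$ at $|k|=n^b$. This gives

$$s_{2n}\le O(n^{b\tau-1/2})\,s_n+O(n^{-a}).$$

Hence $n^as_n$ is bounded when $n$ runs through the powers of two, and the corollary follows. ∎

## 6. The Method on a Mesh

Let $S_N$ be the truncation of a Fourier series to the modes $\max_i|k_i|\le N$. Let $I_Nf$ be obtained by sampling $f$ on the uniform mesh with $4N$ points in each direction, taking the discrete Fourier transform, and keeping the same modes. The discrete method is

$$u^N_{n+1}=u^N_n-A\big\{I_NL_q(x[u_n^N])-D\,I_NL_v(x[u_n^N])\big\},\qquad u_0^N=I_Nu_0.\tag{6.1}$$

With the fast Fourier transform, one step costs $O(N^d\log N)$ operations.

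**Theorem 3.** *Under the assumptions of Theorem 1, with $\delta_*$ small enough, let $u_0$ be smooth and $0<a<\frac12$. Then for every $s$ and all large $N$*

$$\max_{n\le N^a}\|u_n^N-u_n\|_{\mathcal X}\le C_sN^{-s}.$$

*In particular, if $n=\lfloor N^a\rfloor$, then $u_n^N\to u_\infty$ in $\mathcal X$, and the computed torus is within Hausdorff distance $O(N^{-a/2})$ of $\mathcal T$.*

**Remark.** In this section the constants and the threshold for $N$ depend also on $a$ and on higher derivatives of $L$ and $u_0$. They are still independent of the divisors. The theorem concerns the stopped iteration on an oversampled mesh. It makes no assertion about exact solutions of the collocation equations in [8].

*Proof.* We first bound the linearized iteration in the maximum norm. Let $z_i$ be a jet and $z_{n+1}=\Pi(z_n-H_nz_n)$ for $i\le n<m$. For small $\delta_*$, Lemma 4 and (5.2) give

$$\|z_n\|_{\theta,R_m}\le C(m+1)^{1/4}\|z_i\|_\infty.$$

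By (3.3) and (3.5), the first component of $z_n$ and the second component of $(I-\Pi)(z_n-H_nz_n)$ are then bounded pointwise by $C(m+1)^{1/2}\|z_i\|_\infty$. Up to terms of this size, the second component of $z_n$ is multiplied in each step by $I-M^{-1}L_{vv}(x_n)$, whose norm is at most $1-c$. Hence

$$\|z_m\|_\infty\le C(m+1)^{1/2}\|z_i\|_\infty.\tag{6.2}$$

Since $L$ and $E$ define the same $F$, we have $\Pi\nabla^2L(x_n)z=\Pi H_nz$ for every jet $z$. We differentiate (3.2) with respect to $\theta$. A derivative $\partial^sx_n$ of order $s\ge1$ is a jet, and it satisfies the linearized recursion with a source. The source is $\Pi$ applied to a sum of products, with bounded coefficients, of at least two derivatives of $x_n$ whose orders add up to $s$. We claim that

$$\|\partial^sx_n\|_\infty\le C_s(n+1)^{2s-3/2}.$$

For $s=1$ this is (6.2). For $s\ge2$ the source is $O((n+1)^{2s-3})$ by induction on $s$, and we sum its contributions by means of (6.2).

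Let $t_N$ be the maximum, over $n\le N^a$, of the sum of the absolute values of those Fourier coefficients of $Ju_n$, $\nabla L(x_n)$ and $\nabla^2L(x_n)$ that $S_N$ discards. The last estimate gives $t_N\le C_sN^{d-(1-2a)s}$ for $s>d$. So $t_N$ decays faster than any power of $N$.

Now let $\mu$ be normalized Lebesgue measure and $z_n=J(u_n^N-S_Nu_n)$. Then $\|z_0\|\le Ct_N$, $x[u_n^N]=x_n+z_n+O(t_N)$, and

$$z_{n+1}=z_n-\Pi\big\{I_N\nabla L(x[u_n^N])-S_N\nabla L(x_n)\big\}.$$

We have $\|I_Nf\|\le\|f\|_\infty$, and $I_N=S_N$ on trigonometric polynomials of degree at most $2N$ in each variable. Expanding $\nabla L$ about $x_n$ we find, as long as $\|z_n\|_\infty$ is small,

$$\|z_{n+1}-S_N\Pi(z_n-H_nz_n)\|\le C(\|z_n\|_\infty^2+t_N)\le C(N^d\|z_n\|^2+t_N).$$

For small $\delta_*$, Lemma 4 with $R\to\infty$ therefore gives

$$\|z_{n+1}\|\le\Big(1+\frac1{2(n+1)}+CN^d\|z_n\|\Big)\|z_n\|+Ct_N.$$

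As long as $CN^d\|z_n\|\le1/(2n+2)$, the quotient $\|z_n\|/(n+1)$ increases by at most $Ct_N$ in each step, so that $\|z_n\|\le C(n+1)^2t_N$. For large $N$ this bound keeps both smallness conditions in force for all $n\le N^a$. The first assertion follows from $\|z_n\|_\infty\le CN^{d/2}\|z_n\|$. The others follow from Theorems 1 and 2. ∎

## 7. Two Examples

For a mechanical system $L=\frac12v\cdot Mv-V(q)$, the damping can be chosen without knowing the torus. Indeed, (B) holds for every torus satisfying (A) as soon as $\kappa>0$ and

$$\kappa\ge2\max|M^{-1}V''|.\tag{7.1}$$

To see this, note that $MX'$ is symmetric and that $X'X=-M^{-1}\nabla V$, where $\nabla V$ is the ordinary gradient. Differentiation gives

$$X''[X,\cdot]+(X')^2=-M^{-1}V''.$$

Choose a point $q$ and a unit vector $b$ that maximize $|b\cdot MX'(q)b|$. Then $b$ is an eigenvector of $X'(q)$ with eigenvalue $\pm\max|X'|$. Also $b\cdot MX''[X,b]=0$, because $q$ is an extremal point. Hence $\max|X'|^2=-b\cdot V''(q)b\le\max|M^{-1}V''|$.

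Hald's two discs joined by a spring [8, (6.1), (6.2)] form such a system, with $M=\operatorname{diag}(I_1,I_2)$ and

$$V=-k_0\{r_1l\cos q_1+r_2l\cos q_2+r_1r_2\cos(q_1-q_2)\}.$$

Here $I_1,I_2$ are the moments of inertia, $r_1,r_2$ the radii, $l$ the distance between the axes and $k_0$ the spring constant. Under (7.1), every torus of this system that satisfies (A) locally attracts the iteration (1.3), whatever the spring constant and the ratio $\omega_1/\omega_2$ may be.

For a fixed Diophantine $\omega$ and small $k_0$, the KAM theorem provides an odd analytic solution $u_*$ that tends to zero with all its derivatives as $k_0\to0$, see [13, 17]. With $\kappa=1$ and a sufficiently weak spring, Hald's initial guess $u_0=0$ therefore lies in the ball of Theorem 1. All the iterates are odd, so the phase shift vanishes and $u_n\to u_*$.

As a second example, let $\omega$ be any vector and $K$ any smooth diffeomorphism of $\mathbb T^d$ homotopic to the identity. Define $X$ by $X\circ K=K'\omega$, and take $M=I$ and $L=\frac12|v-X(q)|^2$. Then $\eta=0$, so (A) holds, and (B) holds for large $\kappa$. Our assumptions are thus met by tori of arbitrary distortion for every frequency vector. The iteration uses only $X$ and $\omega$. From a sufficiently close initial guess it converges to a parametrization of the flow of $X$ by the linear flow, with no condition on the divisors.
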